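\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,graphicx}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{problem}{Problem}
\newcommand{\bfd}{{\boldsymbol d}}
\newcommand{\bfr}{{\boldsymbol r}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfw}{{\boldsymbol w}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\cE}{{\cal E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\kDel}{k\textrm{-}\mathsf{Del}}
\newcommand{\Hin}{\mathsf{H}^{\mathsf{In}}_{\kDel}}
\newcommand{\maxin}{\mathsf{max}^{\mathsf{In}}_{\kDel}}

\begin{document}
\title{Period-Six Maximizers of the Input Entropy of the\\ Binary $k$-Deletion Channel at Very High Deletion Rates}
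\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniformly random binary word of length $n$ loses $k$ randomly chosen symbols, and the remaining $m=n-k$ symbols are received. The input entropy of the received word is the entropy of the resulting posterior distribution. Atashpendar et al.\ conjectured that alternating words maximize it. For fixed $m$ and large $n$ they related the question to an autocorrelation coefficient, which they conjectured to be smallest for alternating words. We disprove both conjectures in this regime, for all sufficiently large $m$, and find the pattern that takes the place of alternation. If $m$ is a sufficiently large multiple of six and $n\ge\exp(Cm^{1/3})$, where $C$ is an absolute constant, then the only maximizers are $(011001)^{m/6}$ and its complement. If $m\to\infty$ and $m=o(\sqrt n)$, with no divisibility assumption, then the maximum input entropy is $n-\left(\frac{815}{3276}+o(1)\right)\frac{m}{n}\log_2e$ bits, and every maximizer follows the same period-six pattern at both ends. Alternating words give the constant $\frac14=\frac{819}{3276}$. The main step is the exact solution of an $L^2$ minimization problem over all infinite sequences of signs.
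\end{abstract}

\section{Introduction}
Deletion errors arise in DNA storage, in synchronization, and in protocols that disclose some bits of a key without disclosing their positions. Unlike the binary symmetric channel, a deletion channel has outputs of unequal value to the receiver: two received words of the same length can leave different amounts of uncertainty about the transmitted word. Singhvi, Sabary, Bar-Lev and Yaakobi~\cite{SSBY} call this uncertainty the \emph{input entropy} of the received word. They ask for its extreme values over the \emph{$k$-deletion channel}, which removes exactly $k$ symbols.

The expected answer goes back to Atashpendar, Roscoe and Ryan~\cite{ARR}: with uniform inputs, constant words should minimize the input entropy and alternating words should maximize it. The statement about the maximum holds for $k=1$~\cite{SSBY} and for $k=2$~\cite{MZ}. At the other end of the range, where the output length $m=n-k$ is fixed and $n$ grows, Atashpendar, Mestel, Roscoe and Ryan~\cite{AMRR} proved the statement about the minimum. They left the maximum open, together with a combinatorial conjecture on which it depends.

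This paper studies the maximum when $m$ is large but small compared with $n$. The extremal pattern turns out to be
$$011001\,011001\,011001\cdots.$$
For all sufficiently large multiples $m$ of six and all $n\ge\exp(Cm^{1/3})$, this word and its complement are the only maximizers. For $m\to\infty$ with $m=o(\sqrt n)$, the same pattern determines the exact first-order asymptotics of the gap between $n$ and the maximum. It reduces this gap, relative to alternation, by the factor $815/819$. The advantage is small, and it did not appear in the experiments on short words that led to the conjectures.

Section~\ref{sec:mot} explains the interest of the question. Section~\ref{sec:pre} gives the definitions, reviews earlier work and lists the results. Section~\ref{sec:char} expresses the input entropy through the norm of a polynomial. Section~\ref{sec:inf} solves the limiting minimization problem, and Section~\ref{sec:fin} returns to finite words. Section~\ref{sec:con} concludes. The Appendix contains a finite list of numerical inequalities needed in Section~\ref{sec:inf}.

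\section{Motivation}\label{sec:mot}
If the input $X$ is uniform on $n$ bits, then $n-H(X\mid Y=\bfy)$ is the information that the output $\bfy$ reveals. The average of this quantity is the mutual information, which governs the rate of uniformly random codes. Its minimum is the leakage that no output can avoid. The latter viewpoint comes from the analysis of key leakage in~\cite{ARR}, and the regime considered here corresponds to disclosing a small sample of a long key.

The same problem occurs in pattern matching. The posterior probability of $\bfx$ is proportional to the number of occurrences of $\bfy$ as a subsequence of $\bfx$. In a random text, the mean of this number depends only on the length of $\bfy$, whereas its variance depends on the word itself~\cite{FSV,JS}. In the ranges that we treat, our results also determine the least possible variance.

\section{Preliminaries and Problem Statement}\label{sec:pre}
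We identify the bits $0,1$ with the signs $+1,-1$, so that complementation is negation. Let $\Sigma_2$ be this alphabet and let $[n]\triangleq\{1,\ldots,n\}$. Throughout,
$$m\triangleq n-k\ge1,\qquad N\triangleq m-1,\qquad \lambda\triangleq m/n.$$
Outputs are indexed from zero, $\bfy=(y_0,\ldots,y_N)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $x^+\triangleq\max\{x,0\}$.

The \emph{embedding number} $\omega_{\bfy}(\bfx)$ counts the index sets on which $\bfx\in\Sigma_2^n$ reads $\bfy$. The channel $\kDel$ deletes a uniformly random set of $k$ positions. Its input is always assumed to be uniform. The posterior distribution of the input given $\bfy$ is then
\begin{equation}\label{eq:post}
P_{\bfy}(\bfx)=\frac{\omega_{\bfy}(\bfx)}{\binom nk2^k}.
\end{equation}
As in~\cite{SSBY}, $\Hin(\bfy)$ is the entropy of $P_{\bfy}$ in bits and $\maxin(n)$ is its maximum over $\bfy\in\Sigma_2^m$. The \emph{leakage} of $\bfy$, in nats, is
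$$\Delta(\bfy)\triangleq\big(n-\Hin(\bfy)\big)\ln2.$$
The \emph{autocorrelation coefficient} of~\cite{FSV,AMRR} is
$$\kappa^2(\bfy)\triangleq\sum_{i,j=0}^N\binom{i+j}{i}\binom{2N-i-j}{N-i}\,\mathbb{I}_{y_i=y_j}.$$

\begin{problem}\label{prob}
For $m$ large and $n$ much larger than $m$:
\begin{enumerate}
\item Find $\maxin(n)$ and the outputs that attain it.
\item Find the words of length $m$ that minimize $\kappa^2$.
\end{enumerate}
\end{problem}

\subsection{Related Work}
The first part of Problem~\ref{prob} is a case of~\cite[Problem~1]{SSBY}. The minimum input entropy for one and two deletions was studied in~\cite{ABC,SSBY}. The maximum was found for one deletion in~\cite{SSBY} and for two deletions by Ma and Zhang~\cite{MZ}. These proofs enumerate supersequences by their runs, which is practical only for small $k$. The word $011001$ appears in~\cite{MZ} as an exceptional maximizer of length six for the three-\emph{insertion} channel. We know of no connection between that computation and our results.

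The closest work is~\cite{AMRR}. Using the hidden word statistics of Flajolet, Szpankowski and Vall\'ee~\cite{FSV}, it shows that $\kappa^2$ controls the input entropy to first order when $m$ is fixed and $n\to\infty$, and that constant words maximize $\kappa^2$. Its Conjecture~IV.4 states that alternating words minimize $\kappa^2$.

Janson and Szpankowski~\cite{JS} allow $m$ to grow and split the embedding number into orthogonal components. We use the same decomposition. For the normalized variance of the first component, called $W_1$ below, they prove $W_1\ge c\lambda$ for every word, and $W_1\le10\lambda$ for alternating words with $m\le n/2$~\cite[Lemma~3.6 and Theorem~4.1]{JS}. The order of its minimum was therefore known, but the constant and the extremal words were not. The \emph{average} leakage at high deletion rates is the subject of~\cite{JP,Sun}.

Two further ideas are borrowed. Summation by parts against Bernstein polynomials, used in Lemma~\ref{lem:two}, is a standard device in one-bit approximation~\cite{GL}. The balancing argument that gives the exponent $1/3$ in Lemma~\ref{lem:gap} follows work on mean-based trace reconstruction~\cite{DOS,NP}.

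\subsection{Our Contributions}
All results concern the binary alphabet and uniform inputs. Put
$$\mu\triangleq\frac{815}{3276}=0.248778\ldots$$
\begin{enumerate}
\item \textbf{Exact maximizers.} For every sufficiently large multiple $m$ of six, $(011001)^{m/6}$ and its complement are the only minimizers of $\kappa^2$. If also $n\ge\exp(Cm^{1/3})$, they are the only maximizers of the input entropy (Theorem~\ref{thm:exact}).

\item \textbf{The maximum value.} If $m\to\infty$ and $m=o(\sqrt n)$, then the least leakage is $(\mu+o(1))m/n$ nats, and both ends of every maximizer follow the period-six pattern. In the same range we find the asymptotic minimum variance of the embedding number (Theorem~\ref{thm:asym}).

\item \textbf{The two conjectures.} For every sufficiently large $m$, alternating words do not minimize $\kappa^2$, and they do not maximize the input entropy once $n$ is large in terms of $m$. Every multiple of six with $m\ge12000$ gives an explicit counterexample (Corollary~\ref{cor:false}).

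\item \textbf{A sharp inequality for signs.} Every infinite sequence of signs $(v_i)$ satisfies $\int_0^\infty\big(e^{-t}\sum_iv_it^i/i!\big)^2dt\ge\mu$. Equality holds only for the period-six sequence and its negative (Theorem~\ref{thm:inf}).
\end{enumerate}
Apart from the value $12000$, the thresholds on $m$ are not made explicit.

\section{Characterization of the Input Entropy}\label{sec:char}
Let $b_i(x)\triangleq\binom Nix^i(1-x)^{N-i}$, with $b_i=0$ for $i<0$ and for $i>N$. Define
$$B_{\bfy}(x)\triangleq\sum_{i=0}^Ny_ib_i(x),\qquad J(\bfy)\triangleq m\int_0^1B_{\bfy}(x)^2\,dx.$$
We also use this notation for vectors with entries in $[-1,1]$. For these, $|B_{\bfy}|\le1$ and $|B_{\bfy}'|\le2N$ on $[0,1]$. The value $J(\bfy)$ is unchanged by negating or reversing $\bfy$.

The beta integral gives $\binom{i+j}{i}\binom{2N-i-j}{N-i}=m\binom{2m-1}{m}\int_0^1b_ib_j$. Since $\mathbb{I}_{y_i=y_j}=(1+y_iy_j)/2$ and $\sum_ib_i=1$, it follows that
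\begin{equation}\label{eq:kappa}
\kappa^2(\bfy)=\frac12\binom{2m-1}{m}\big(m+J(\bfy)\big).
\end{equation}
An alternating word has $B_{\bfy}(x)=\pm(1-2x)^N$, and hence $J(\bfy)=m/(2m-1)>1/2$.

By~\eqref{eq:post}, a sample $X$ from $P_{\bfy}$ is obtained by writing $\bfy$ on a uniformly random $m$-subset $S\subseteq[n]$ and filling the other positions with independent fair signs. Put
$$W_\ell(\bfy)\triangleq\sum_{A\subseteq[n],\,|A|=\ell}\Big(\E\prod_{t\in A}X_t\Big)^2,\qquad R(\bfy)\triangleq\sum_{\ell\ge2}W_\ell(\bfy).$$
The expectations here are the Fourier coefficients of $2^nP_{\bfy}$. Thus, if $U$ is uniform on $\Sigma_2^n$, Parseval's identity gives
\begin{equation}\label{eq:var}
\mathsf{V}(\bfy)\triangleq\frac{\operatorname{Var}\omega_{\bfy}(U)}{(\E\,\omega_{\bfy}(U))^2}=W_1(\bfy)+R(\bfy).
\end{equation}

\begin{lemma}\label{lem:ent}
Every output satisfies $\frac12W_1\le\Delta\le\frac12W_1+C\big(W_1^{3/2}+R\big)$.
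\end{lemma}
\begin{IEEEproof}
A random sign with mean $s$ has entropy at most $\ln2-s^2/2$ nats. Subadditivity of entropy gives the lower bound.

For the upper bound, write $2^nP_{\bfy}(U)=1+Z_1+Z_2$, where $Z_1$ is the part of degree one. Then $Z_1$ and $Z_2$ are orthogonal, $\E Z_1^2=W_1$ and $\E Z_2^2=R$. We have $\Delta=\E\,\phi(Z_1+Z_2)$, where
$$\phi(z)\triangleq(1+z)\ln(1+z)-z\le\tfrac12z^2+C\min\{z^2,|z|^3\}\qquad(z\ge-1).$$
At $z=Z_1+Z_2$ the minimum is at most $8|Z_1|^3+4Z_2^2$, as one sees by considering which of $|Z_1|,|Z_2|$ is larger. Finally, $\E Z_1^4\le3W_1^2$, so $\E|Z_1|^3\le CW_1^{3/2}$.
\end{IEEEproof}

\begin{lemma}\label{lem:first}
For all $1\le m\le n$ and all $\bfy\in\Sigma_2^m$,
$$\Big|\sqrt{W_1(\bfy)/\lambda}-\sqrt{J(\bfy)}\Big|\le Cm^{3/2}/n.$$
\end{lemma}
\begin{IEEEproof}
The case $n=1$ is immediate. Otherwise $\E X_t=\lambda\,\E y_K$, where $K$ is the number of elements of $S$ below $t$, conditioned on $t\in S$. This is the number of marked items among $N$ draws without replacement from $n-1$ items, of which $t-1$ are marked. For an urn with two kinds of items, sampling with and without replacement differ by at most $4N/(n-1)$ in $\ell^1$ distance~\cite[Theorem~4]{DF}. Together with $|B_{\bfy}'|\le2N$, this gives
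$$\big|\lambda^{-1}\E X_t-B_{\bfy}(x)\big|\le C\lambda\qquad\text{for }\tfrac{t-1}{n}\le x\le\tfrac tn.$$
The step function with the values $\lambda^{-1}\E X_t$ on these intervals has squared $L^2$ norm $W_1/(m\lambda)$. The triangle inequality completes the proof.
\end{IEEEproof}

We need an upper bound on $R$ only for a few candidate words. Say that $\bfy$ is a \emph{two-piece word with junction $h$} if there are two doubly infinite sign sequences, each $6$-periodic with sum zero over a period, such that $y_i$ agrees with the first for $i<h$ and with the second for $i\ge h$. Alternating words are two-piece words, and so are prefixes of two-piece words.

\begin{lemma}\label{lem:two}
A two-piece word $\bfy$ with junction $h$ satisfies
\begin{equation}\label{eq:decay}
|B_{\bfy}(x)|\le\frac{C}{1+Nx(1-x)}+C\big(b_{h-2}(x)+b_{h-1}(x)\big)
\end{equation}
and $J(\bfy)\le C$. If $m^2\le n$, then also $R(\bfy)\le C\lambda m^2/n$.
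\end{lemma}
\begin{IEEEproof}
A periodic sequence with mean zero is the second difference of a periodic sequence. Joining two such sequences at $h$ gives a sequence $(s_i)$ with $|s_i|\le C$ and $y_i=s_i-2s_{i+1}+s_{i+2}$ for $i\notin\{h-2,h-1\}$. By summation by parts,
$$|B_{\bfy}|\le C\sum_i|b_i-2b_{i-1}+b_{i-2}|+C(b_{h-2}+b_{h-1}).$$
The sequence $(b_i)$ is the convolution of two binomial distributions with $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ trials. Each is unimodal with maximum at most $C(1+Nx(1-x))^{-1/2}$, so the $\ell^1$ norm of its first difference has a bound of the same form. Multiplying the two bounds proves~\eqref{eq:decay}. Since $m\int b_i^2\le m\int b_i\le1$, we obtain $J(\bfy)\le C$.

Let $Y_t\triangleq X_t\mathbb{I}_{t\in S}$, which is a function of $S$. Then $\E\prod_{t\in A}X_t=\E\prod_{t\in A}Y_t$. Fix a set $A$ with $1\le|A|\le m$ and least element $s+1\ge2$, and let $S'\triangleq S\setminus[s]$. Conditioning on $S'$ and applying the Cauchy--Schwarz inequality gives
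$$\sum_{t\le s}\Big(\E\,Y_t\prod_{a\in A}Y_a\Big)^2\le\Prob(A\subseteq S)^2\;\E\Big[\sum_{t\le s}\E[Y_t\mid S']^2\;\Big|\;A\subseteq S\Big].$$
Let $K\triangleq|S\cap[s]|$. The inner sum is the value of $W_1$ for the prefix of $\bfy$ of length $K$, with input length $s$. By Lemma~\ref{lem:first} and the bound on $J$ for prefixes, it is at most $C(K/s+K^4/s^3)$.

Given $A\subseteq S$, the $i$-th factorial moment of $K$ is at most $(s\lambda)^i$. The conditional expectation above is therefore at most $C(\lambda+n\lambda^4)\le C\lambda$. Also $\Prob(A\subseteq S)\le\lambda^{|A|}$. Summing over $A$ yields
$$R(\bfy)\le C\lambda\big((1+\lambda^2)^n-1\big)\le C\lambda m^2/n.$$
\end{IEEEproof}

The three lemmas and~\eqref{eq:var} combine as follows.

\begin{corollary}\label{cor:red}
Let $m^2\le n$, and let $Q(\bfy)$ denote either $2\Delta(\bfy)/\lambda$ or $\mathsf{V}(\bfy)/\lambda$. Every output satisfies
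$$\sqrt{Q(\bfy)}\ge\sqrt{J(\bfy)}-Cm^{3/2}/n,$$
and every two-piece output satisfies
$$Q(\bfy)\le J(\bfy)+C\big(m^2/n+\sqrt{m/n}\big).$$
\end{corollary}

\section{Extremum Value for Infinite Sequences}\label{sec:inf}
When $x=t/m$ and $m\to\infty$, the weights $b_i(x)$ tend to the Poisson probabilities $p_i(t)\triangleq e^{-t}t^i/i!$. For an infinite sign sequence $\bfv=(v_0,v_1,\ldots)$, define
$$G_{\bfv}(t)\triangleq\sum_{i\ge0}v_ip_i(t),\qquad\cE(\bfv)\triangleq\int_0^\infty G_{\bfv}(t)^2\,dt\in[0,\infty].$$
We minimize $\cE$ by comparing $\bfv$ with three \emph{reference sequences}, of periods two, four and six:
$$\bfw^{(2)}\triangleq(+-)^\infty,\qquad\bfw^{(4)}\triangleq(+--+)^\infty,\qquad\bfr=\bfw^{(6)}\triangleq(+--++-)^\infty.$$

\subsection{The Reference Sequences}
Suppose that $w_i=\sum_\zeta c_\zeta\zeta^i$, a finite sum over roots of unity $\zeta\ne1$. Then $G_{\bfw}(t)=\sum_\zeta c_\zeta e^{(\zeta-1)t}$ decays exponentially, and
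\begin{equation}\label{eq:e}
e_i\triangleq w_i\int_0^\infty G_{\bfw}\,p_i\,dt=w_i\sum_\zeta\frac{c_\zeta}{(2-\zeta)^{i+1}},\qquad\cE(\bfw)=\sum_{i\ge0}e_i.
\end{equation}

\begin{lemma}\label{lem:ref}
We have $\cE(\bfw^{(2)})=\cE(\bfw^{(4)})=1/4$ and $\cE(\bfr)=\mu$.
\end{lemma}
\begin{IEEEproof}
For the first two sequences, $G$ equals $e^{-2t}$ and $e^{-t}(\cos t-\sin t)$, and the integrals are elementary. For $\bfr$, the coefficients are
\begin{equation}\label{eq:coef}
c_{-1}=\frac13,\qquad c_{\exp(\pm\pi\ii/3)}=-\frac13\exp(\mp\pi\ii/3),\qquad c_{\exp(\pm2\pi\ii/3)}=\frac1{\sqrt3}\exp(\mp\pi\ii/6).
\end{equation}
By~\eqref{eq:e}, $\cE(\bfr)=\sum_\zeta c_\zeta\Phi(2-\zeta)$, where
$$\Phi(z)\triangleq\sum_{i\ge0}r_iz^{-i-1}=\frac{z^4-z^2+1}{(z+1)(z^4+z^2+1)}.$$
The three groups in~\eqref{eq:coef} contribute $\frac{73}{1092}$, $-\frac1{21}$ and $\frac{188}{819}$, respectively. Their sum is $\frac{815}{3276}$.
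\end{IEEEproof}

\subsection{Comparison with a Reference Sequence}
Let $\bfw$ be a reference sequence and let $\bfv\ne\bfw$. Define
$$D\triangleq\{i:v_i\ne w_i\},\qquad j\triangleq\min D,\qquad f\triangleq\sum_{i\in D}w_jw_i\,p_i,\qquad\Gamma\triangleq\sum_{i\in D}e_i.$$
Since $G_{\bfv}=G_{\bfw}-2w_jf$,
\begin{equation}\label{eq:comp}
\cE(\bfv)=\cE(\bfw)+4\Big(\int_0^\infty f^2\,dt-\Gamma\Big).
\end{equation}
We call $\Gamma$ the \emph{gain}. It is exponentially small in $j$. To bound the integral from below, we replace it by a sum of point values.

\begin{lemma}\label{lem:sample}
Let $f=\sum_{i\ge j}d_ip_i$, where $j\ge4$ and $d_i\in[-1,1]$. For every real $\theta$,
$$\int_0^\infty f(t)^2\,dt\ge\sum_{t\in\theta+\mathbb{Z},\ t>0}f(t)^2-10^{-j}.$$
\end{lemma}
\begin{IEEEproof}
The identity $p_i(t)p_{\ell-i}(t)=2^{-\ell}\binom\ell ip_\ell(2t)$ shows that $f(t)^2=\sum_{\ell\ge2j}a_\ell p_\ell(2t)$ with $|a_\ell|\le1$. For $s>0$, the Fourier transform of $e^{-2st}p_\ell(2t)\mathbb{I}_{t>0}$ at the frequency $2\pi\nu$ is $\frac12(1+s+\pi\ii\nu)^{-\ell-1}$.

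Apply the Poisson summation formula to the continuous, exponentially decaying function $e^{-2st}f(t)^2\mathbb{I}_{t>0}$. Its sum over $\theta+\mathbb{Z}$ differs from its integral by at most
$$\sum_{\nu\ge1}\sum_{\ell\ge2j}(1+\pi^2\nu^2)^{-(\ell+1)/2}=\sum_{\nu\ge1}\frac{(1+\pi^2\nu^2)^{-j}}{\sqrt{1+\pi^2\nu^2}-1}\le\frac12\sum_{\nu\ge1}(10\nu)^{-j}\le10^{-j}.$$
Now let $s\downarrow0$ and use monotone convergence.
\end{IEEEproof}

Put $\sigma\triangleq(\cE(\bfw)-\mu)/4$. Thus $\sigma=1/3276>305\cdot10^{-6}$ for periods two and four, and $\sigma=0$ for period six. By~\eqref{eq:comp}, $\cE(\bfv)>\mu$ whenever $\Gamma<\sigma$. By Lemma~\ref{lem:sample}, the same conclusion holds if $j\ge4$ and
\begin{equation}\label{eq:crit}
\sum_tf(t)^2>\Gamma-\sigma+10^{-j},
\end{equation}
where $t$ runs over some distinct positive numbers that differ by integers.

\begin{lemma}\label{lem:large}
If $\bfv$ first differs from $\bfr$ at an index $j\ge21$ with $j\notin\{24,26\}$, then $\cE(\bfv)>\mu$.
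\end{lemma}
\begin{IEEEproof}
We first bound the gain. Let $u_i$ be the contribution of $\zeta=\exp(\pm\pi\ii/3)$ to $e_i$ in~\eqref{eq:e}. Then
$$(u_0,\ldots,u_5)=\tfrac1{81}(-27,18,9,-3,0,-1),\qquad u_{i+6}=-u_i/27,\qquad|e_i-u_i|\le7^{-i/2}.$$
The number $3^{j/2}\big(u_j+\sum_{i>j}u_i^+\big)$ depends only on $j\bmod12$. For the residues $0,1,\ldots,11$, summing geometric series gives the upper bounds
\begin{equation}\label{eq:env}
.015,\ \ .603,\ \ .378,\ \ {-.116},\ \ .132,\ \ .036,\ \ .396,\ \ {-.277},\ \ {-.146},\ \ .324,\ \ .228,\ \ .394.
\end{equation}
For $j\ge21$, replacing $u_i$ by $e_i$ adds less than $.001$. Hence $\Gamma\le0.61\cdot3^{-j/2}$ for odd $j$, and $\Gamma\le0.4\cdot3^{-j/2}$ for even $j$. For $j=32$ the gain is negative, which settles that case.

We next bound $f$ from below. For $j\equiv0,1,\ldots,5\pmod6$, the offsets $i$ with $r_{j+i}\ne r_j$ are, modulo six,
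$$\{1,2,5\},\quad\{2,3,5\},\quad\{1,2,4\},\quad\{2,4,5\},\quad\{1,3,4\},\quad\{1,4,5\}.$$
Let $I$ be the corresponding set of positive integers, so that $f\ge p_j-\sum_{i\in I}p_{j+i}$.

Fix $j_0$ with $21\le j_0\le j$ and $t_0$ with $0<t_0\le j_0$, and put $t=t_0+(j-j_0)/2$. The fraction $t/(j+\ell)$ lies between $t_0/(j_0+\ell)$ and $1/2$. Therefore
$$\frac{p_{j+i}(t)}{p_j(t)}\le q_i\triangleq\prod_{\ell=1}^i\max\Big\{\frac{t_0}{j_0+\ell},\frac12\Big\}.$$
Moreover, for $\ell\ge21$ and all $s>0$,
$$\frac{p_{\ell+1}(s+1/2)}{p_\ell(s)}\ge\frac{(1+1/\ell)^\ell}{2\sqrt e}>0.8,$$
because the left side is smallest at $s=\ell/2$. Consequently
$$f(t)\ge0.8^{\,j-j_0}H(t_0),\qquad H(t_0)\triangleq p_{j_0}(t_0)\Big(1-\sum_{i\in I}q_i\Big),$$
provided that $H(t_0)\ge0$. Since $(q_i)$ is decreasing, for odd $j$ we may use the offsets $\{1,3,5\}$ instead of the actual ones.

The following table covers all remaining $j$. Its last two columns are in units of $10^{-6}$ and refer to the smallest $j$ of the row. They give a lower bound on $0.64^{\,j-j_0}\sum H(t_0)^2$ and an upper bound on $\Gamma+10^{-j}$.
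\begin{center}\small
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
Range of $j$&Offsets&$j_0$&$t_0$&$10^3H(t_0)\ge$&Sum&Need\\\hline
$21,23,25,\ldots$&$1,3,5$&$21$&$11,12,13$&$0.80,\ 1.46,\ 1.80$&$6.01$&$5.97$\\
$22,28,34,\ldots$&$1,3,4$&$21$&$11,12,13$&$0.72,\ 1.26,\ 1.28$&$2.39$&$2.26$\\
$30,36,42,\ldots$&$1,2,5$&$30$&$15,16,17$&$.045,\ .101,\ .137$&$.0309$&$.0279$\\
$38,44,50,\ldots$&$1,2,4$&$30$&$15,16,17$&$.038,\ .083,\ .089$&$.00045$&$.00035$\\\hline
\end{tabular}
\end{center}
Thus~\eqref{eq:crit} holds at the smallest $j$ of each row. It persists along the row because $0.64>3^{-1/2}>1/10$.
\end{IEEEproof}

\subsection{The Minimum}
\begin{theorem}\label{thm:inf}
Every infinite sign sequence $\bfv$ satisfies $\cE(\bfv)\ge815/3276$, with equality if and only if $\bfv=\pm\bfr$.
\end{theorem}
\begin{IEEEproof}
By symmetry assume that $v_0=+1$. By Lemma~\ref{lem:ref}, it suffices to show that $\cE(\bfv)>\mu$ when $\bfv$ is not a reference sequence. Numerical values of $e_i$ and $\Gamma$ below are in units of $10^{-6}$. They are computed from~\eqref{eq:e}, and each listed $e_i$ has error at most $0.01$.

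\smallskip\noindent\textbf{Case I} - $\bfv$ does not begin with $+--$. Compare it with $\bfw^{(2)}$. Then $j\ge1$, $j\ne2$, and $e_i=(-1)^i3^{-i-1}$ exactly. For odd $j$ the gain is negative. For even $j$ it is at most $\frac98\,3^{-j-1}$, which in our units is less than $4630$ for $j=4$, less than $515$ for $j=6$, and less than $58$ for $j\ge8$. Hence $\Gamma<\sigma$ unless $j\in\{4,6\}$.

\smallskip\noindent\textbf{Case II} - $\bfv$ begins with $+--$ but not with $+--++-+$. Compare it with $\bfw^{(4)}$. Then $j\ge3$, $j\ne6$, and $e_i=w_i\operatorname{Re}\big((1+\ii)(2-\ii)^{-i-1}\big)$. The first values are
\begin{center}\small\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|ccccccccccc|}\hline
$i$&3&4&5&6&7&8&9&10&11&12&13\\\hline
$e_i$&$-49600$&$-25280$&$10304$&$3187.20$&$-488.96$&$246.27$&$-294.81$&$-186.59$&$90.31$&$34.93$&$-9.88$\\\hline
\end{tabular}
\end{center}
and $\sum_{i\ge14}|e_i|<15$. The gain is negative for $j\in\{3,4,7\}$ and less than $141$ for $j\ge9$. Hence $\Gamma<\sigma$ unless $j\in\{5,8\}$.

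\smallskip\noindent\textbf{Case III} - $\bfv$ begins with $+--++-+$. Compare it with $\bfr$. Then $j\ge7$, and
\begin{center}\small
\begin{tabular}{|c|cccccccc|}\hline
$i$&7&8&9&10&11&12&13&14\\
$e_i$&$-8020.36$&$-3989.00$&$1312.40$&$-24.09$&$465.88$&$-459.95$&$305.52$&$152.52$\\\hline
$i$&15&16&17&18&19&20&21&\\
$e_i$&$-50.78$&$0.03$&$-16.96$&$16.94$&$-11.29$&$-5.65$&$1.88$&\\\hline
\end{tabular}
\end{center}
with $\sum_{i\ge22}e_i^+<1.29$. The gain is negative for $j\in\{7,8,15,19,20\}$. In view of Lemma~\ref{lem:large}, only $j\in\{9,\ldots,14,16,17,18,24,26\}$ remains.

\smallskip
Claim~\ref{claim} in the Appendix verifies~\eqref{eq:crit} for each of the fifteen remaining pairs $(\bfw,j)$.
\end{IEEEproof}

\section{Extremum Values for Finite Outputs}\label{sec:fin}
Define $\bfr_m\in\Sigma_2^m$ as follows. Its first $\lfloor m/2\rfloor$ symbols are $r_0,r_1,\ldots$, and its other symbols, read from the right end, are $-r_0,-r_1,\ldots$. This is a two-piece word. Reversing the block $+--++-$ negates it. Hence, when $6\mid m$, we have $\bfr_m=(011001)^{m/6}$, and the reversal of $\bfr_m$ is $-\bfr_m$.

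Say that $\bfy$ has \emph{period-six ends of length $L$} if each of $\bfy$ and its reversal begins with $(r_0,\ldots,r_{L-1})$ or with its negative.

\subsection{The Maximum Input Entropy}
\begin{lemma}\label{lem:limit}
As $m\to\infty$, both $J(\bfr_m)$ and $\min_{\bfy\in\Sigma_2^m}J(\bfy)$ tend to $2\mu$. Furthermore, for every $L$ there is an $\eta>0$ such that, for all sufficiently large $m$, every $\bfy\in\Sigma_2^m$ with $J(\bfy)\le2\mu+\eta$ has period-six ends of length $L$.
\end{lemma}
\begin{IEEEproof}
Take any sequence of words $\bfy$ whose lengths tend to infinity. Along a subsequence, the words converge symbol by symbol to some $\bfv$, and their reversals converge to some $\bfv'$. By the Poisson limit theorem,
$$B_{\bfy}(t/m)\to G_{\bfv}(t),\qquad B_{\bfy}(1-t/m)\to G_{\bfv'}(t)\qquad(t\ge0).$$
Fatou's lemma, applied to the two halves of $[0,1]$, gives $\liminf J(\bfy)\ge\cE(\bfv)+\cE(\bfv')$. By Theorem~\ref{thm:inf}, this is at least $2\mu$, and it is larger unless $\bfv,\bfv'\in\{\pm\bfr\}$. This proves the lower bound on the minimum. It also proves the last assertion, since a sequence of counterexamples with $\eta\to0$ and $m\to\infty$ would have such a subsequence.

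For $\bfr_m$, fix $T\ge1$. By bounded convergence, the two end intervals of length $T/m$ contribute at most $2\mu+o(1)$ to $J$. By~\eqref{eq:decay}, the rest contributes at most $C/T+Cm^{-1/2}$. Here we used $m\int b_i^2\le\max_xb_i(x)\le Cm^{-1/2}$ for $i=m/2+O(1)$. Let $m\to\infty$ and then $T\to\infty$.
\end{IEEEproof}

\begin{theorem}\label{thm:asym}
Suppose that $m=n-k\to\infty$ and $m=o(\sqrt n)$. Then
$$\maxin(n)=n-\Big(\frac{815}{3276}+o(1)\Big)\frac mn\log_2e,\qquad\min_{\bfy\in\Sigma_2^m}\mathsf{V}(\bfy)=\Big(\frac{815}{1638}+o(1)\Big)\frac mn.$$
For every fixed $L$, all outputs that maximize the input entropy eventually have period-six ends of length $L$. Alternating outputs have input entropy $n-(\frac14+o(1))\frac mn\log_2e$.
\end{theorem}
\begin{IEEEproof}
The error terms in Corollary~\ref{cor:red} tend to zero. With Lemma~\ref{lem:limit}, this gives $\min_{\bfy}Q(\bfy)\ge2\mu-o(1)$ and $Q(\bfr_m)\le2\mu+o(1)$ for both choices of $Q$. The two formulas follow.

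A maximizer has $2\Delta/\lambda\to2\mu$. By Corollary~\ref{cor:red} it has $J\le2\mu+o(1)$, so Lemma~\ref{lem:limit} describes its ends. Finally, an alternating word is a two-piece word with $J\to1/2$.
\end{IEEEproof}

\begin{corollary}\label{cor:false}
Let $m$ be sufficiently large, or let $m\ge12000$ be a multiple of six. Then $\bfr_m$ has a smaller autocorrelation coefficient than the alternating words of length $m$. For all sufficiently large $n$, it also has a larger input entropy.
\end{corollary}
\begin{IEEEproof}
By~\eqref{eq:kappa} and Corollary~\ref{cor:red}, it suffices to show that $J(\bfr_m)<1/2$. For sufficiently large $m$, this follows from Lemma~\ref{lem:limit}.

Now let $m\ge12000$ be a multiple of six. For each root $\zeta$ in~\eqref{eq:coef}, put $a=1-\zeta$, so that $|a|^2=2\operatorname{Re}a$. Then
\begin{equation}\label{eq:Br}
B_{\bfr_m}(x)=\sum_\zeta c_\zeta(1-ax)^N,\qquad|1-ax|^2=1-|a|^2x(1-x).
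\end{equation}
For $0\le x\le1/2$, both $|1-ax|$ and $|e^{-ax}|$ are at most $e^{-|a|^2x/4}$. Hence
$$\big|(1-ax)^N-e^{-Nax}\big|\le\tfrac12N|a|^2x^2e^{-(N-1)|a|^2x/4}.$$
The right side has norm $\sqrt{192}\,|a|^{-3}N^{3/2}(N-1)^{-5/2}$ in $L^2([0,\infty),N\,dx)$, and $\sum_\zeta|c_\zeta||a|^{-3}=67/72$. By Lemma~\ref{lem:ref} and the triangle inequality,
$$\Big(N\int_0^{1/2}B_{\bfr_m}^2\,dx\Big)^{1/2}\le\sqrt\mu+\frac{13}{N}<0.4999.$$
The two halves of $[0,1]$ contribute equally, so $J(\bfr_m)<2(m/N)\,0.4999^2<1/2$.
\end{IEEEproof}

The explicit counterexamples in this corollary do not rely on Theorem~\ref{thm:inf} or on the Appendix.

\subsection{The Maximizing Outputs}
Lemma~\ref{lem:limit} controls only the ends of a word. To exclude changes in the middle, we use the following case of an inequality of Borwein, Erd\'elyi and K\'os~\cite[Theorem~5.1]{BEK}. If $F$ is a polynomial whose coefficients have modulus at most one, and $|F(0)|=1$, then
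\begin{equation}\label{eq:bek}
\max_{1-\delta\le z\le1}|F(z)|\ge e^{-C/\delta}\qquad(0<\delta\le1).
\end{equation}

\begin{lemma}\label{lem:gap}
Let $\bfd\in\{0,\pm1\}^m$ have its first nonzero entry at an index $j$ with $8\le j\le m/2$. Then
$$m\int_0^{1/2}B_{\bfd}(x)^2\,dx\ge\exp(-Cj^{1/3}).$$
\end{lemma}
\begin{IEEEproof}
Put $z=\frac{(m-j)x}{j(1-x)}$. For $j\le i<N$, the ratio $b_{i+1}(x)/b_i(x)$ equals $z$ times a number in $[0,1]$ that does not depend on $x$. Hence $B_{\bfd}(x)=b_j(x)F(z)$ for a polynomial $F$ to which~\eqref{eq:bek} applies. Take $\delta=j^{-1/3}\le1/2$. We obtain a point $x$ with
$$(1-\delta)j/m\le x\le j/m\qquad\text{and}\qquad|F(z)|\ge\exp(-Cj^{1/3}).$$

At this point $b_j(x)\ge\frac12\binom mjx^j(1-x)^{m-j}$. The relative entropy between the Bernoulli distributions with means $j/m$ and $x$ is at most $\frac{(j/m-x)^2}{x(1-x)}\le4\delta^2j/m$. Stirling's formula therefore gives $b_j(x)\ge cj^{-1/2}e^{-4\delta^2j}$.

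Thus $\beta\triangleq|B_{\bfd}(x)|\ge\exp(-Cj^{1/3})$. Since $|B_{\bfd}'|\le2m$, we have $|B_{\bfd}|\ge\beta/2$ on the interval $[x-\beta/(4m),x]\subseteq[0,1/2]$. The quantity in the lemma is therefore at least $\beta^3/16$.
\end{IEEEproof}

\begin{theorem}\label{thm:exact}
There are absolute constants $m_0$ and $C$ such that the following holds for every multiple $m\ge m_0$ of six.
\begin{enumerate}
\item The only minimizers of $\kappa^2$ over $\Sigma_2^m$ are $(011001)^{m/6}$ and $(100110)^{m/6}$.
\item If $n\ge\exp(Cm^{1/3})$ and $k=n-m$, then these two words are the only maximizers of $\Hin$ and the only minimizers of $\mathsf{V}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We show that, for an absolute constant $C_1$,
\begin{equation}\label{eq:gap}
J(\bfy)\ge J(\bfr_m)+\exp(-C_1m^{1/3})\qquad\text{for all }\bfy\ne\pm\bfr_m.
\end{equation}
Let $L\ge8$ be an absolute constant, to be chosen below. If $\bfy$ does not have period-six ends of length $L$, then Lemma~\ref{lem:limit} gives $J(\bfy)\ge J(\bfr_m)+\eta/2$ for large $m$, which is enough.

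Otherwise, consider the symbolwise product of $\bfy$ and $\bfr_m$. It is not constant, and its first and last runs have lengths $j,j'\ge L$. After reversing $\bfy$ if necessary, we may assume that $j\le j'$, and hence that $j\le m/2$.

After negating $\bfy$ if necessary, write $\bfy=\bfr_m+2\bfd$, where $\bfd\in\{0,\pm1\}^m$ has its first nonzero entry at $j$. The interval $[0,1/2]$ contributes
$$4m\int_0^{1/2}B_{\bfd}^2\,dx+4m\int_0^{1/2}B_{\bfr_m}B_{\bfd}\,dx$$
to $J(\bfy)-J(\bfr_m)$. On this interval,~\eqref{eq:Br} gives $|B_{\bfr_m}(x)|\le Ce^{-Nx/4}$. Also
$$|B_{\bfd}(x)|\le\sum_{i\ge j}b_i(x)\le(8/9)^j(1+x/8)^N\le(8/9)^je^{Nx/8}.$$
The second term is therefore at least $-C(8/9)^j$.

Apply the same expansion to the reversal of $\bfy$ and discard the square term. It shows that $[1/2,1]$ contributes at least $-C(8/9)^{j'}\ge-C(8/9)^j$. By Lemma~\ref{lem:gap},
$$J(\bfy)-J(\bfr_m)\ge4\exp(-Cj^{1/3})-C(8/9)^j.$$
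The constants here do not depend on $L$. Choose $L$ so that, for all $j\ge L$, the second term is at most half of the first in absolute value. This proves~\eqref{eq:gap}.

The first assertion now follows from~\eqref{eq:kappa}. For the second, recall that $J(\bfr_m)\le C$. Corollary~\ref{cor:red} and~\eqref{eq:gap} give, for both choices of $Q$,
$$Q(\bfy)-Q(\bfr_m)\ge\exp(-C_1m^{1/3})-C\big(m^2/n+\sqrt{m/n}\big).$$
This is positive when $n\ge\exp(C_2m^{1/3})$ with $C_2$ sufficiently large. Complementation changes neither $\Delta$ nor $\mathsf{V}$, so both words attain the extremum.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
For the binary $k$-deletion channel with uniform input, we found the exact first-order value of the least leakage when $m\to\infty$ and $m=o(\sqrt n)$. We also identified all the optimal outputs when $m$ is a large multiple of six and $n\ge\exp(Cm^{1/3})$. Both answers come from the pattern $011001$. Alternation, which is optimal for one and two deletions, is not optimal in either range.

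\subsection{Future Work and Open Problems}
\begin{itemize}
\item \textbf{Other lengths.} When $6\nmid m$, our results describe the two ends of a maximizer but not how they are joined. We also do not know the smallest $m$ for which alternation fails to minimize $\kappa^2$.
\item \textbf{The range of exact optimality.} We have not shown that the condition $n\ge\exp(Cm^{1/3})$ in Theorem~\ref{thm:exact} is necessary.
\item \textbf{Larger alphabets.} The natural analogue of Theorem~\ref{thm:inf} replaces signs by the vertices of a regular simplex. It is open whether its minimizers are again periodic.
\end{itemize}

\appendices
\section{The Remaining Cases of Theorem~\ref{thm:inf}}
\begin{claim}\label{claim}
Inequality~\eqref{eq:crit} holds, with integer sample points, in the following cases: period two with $j\in\{4,6\}$; period four with $j\in\{5,8\}$; and period six with $j\in\{9,\ldots,14,16,17,18,24,26\}$.
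\end{claim}
\begin{IEEEproof}
For the given reference sequence $\bfw$ and index $j$, let
$$T_i^+\triangleq\sum_{\ell\ge i,\ w_\ell=w_j}p_\ell,\qquad T_i^-\triangleq\sum_{\ell\ge i,\ w_\ell\ne w_j}p_\ell.$$
Whatever $D$ is, the terms of $f$ with indices at least $i$ have a sum between $-T_i^-$ and $T_i^+$. We abbreviate signed sums of the $p_i$ by listing their indices, with a bar for a minus sign. For example, $\langle10,\ov{11},15\rangle=p_{10}-p_{11}+p_{15}$.

Table~\ref{tab} is read as follows.
\begin{enumerate}
\item For each period and each $j$, use the \emph{first} condition that $D$ satisfies. A later row may therefore assume that all earlier conditions fail.
\item The bound on $f$ holds at the listed points. It follows from the conditions and from the inequality $p_i(t)\ge p_{i+1}(t)$ for $t\le i+1$.
\item At these points each lower bound on $f$ is positive and each upper bound is negative. The next column lists lower bounds on their absolute values. Each entry is a signed sum of Poisson probabilities at an integer mean. The infinite sums may be truncated using $\sum_{\ell>i}p_\ell(t)\le p_i(t)$ for $i+1\ge2t$.
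\item ``Sum'' is the sum of the squares of these entries, rounded down. ``Need'' is an upper bound on $\Gamma-\sigma+10^{-j}$. It is obtained from the values of $e_i$ in the proof of Theorem~\ref{thm:inf}, by maximizing $\sum_{i\in D}e_i$ subject to the conditions. For $j=24,26$ it comes from~\eqref{eq:env}. Both columns are in units of $10^{-6}$.
\end{enumerate}
For example, take period six and $j=13$. To three decimals,
$$10^3\big(p_{13}-T_{15}^-\big)(8)=29.616-9.026-4.513-0.944-0.061-0.022-0.003-\cdots>15.0.$$
The corresponding value at $t=9$ exceeds $16.7$. The squares add up to more than $503$, while $10^6\big(e_{13}+\sum_{i>13}e_i^+\big)<478.3$.

\begin{table}[t]
\caption{Verification of inequality~\eqref{eq:crit}.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|c|c|l|l|l|l|r|r|}\hline
Period&$j$&Condition on $D$&Bound on $f$&$t$&$10^3|f(t)|\ge$&Sum&Need\\\hline
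2&4&any&$\ge p_4-T^-_5$&1, 2, 3&12.1, 50.4, 42.6&4501&4425\\
2&6&any&$\ge p_6-T^-_7$&3&25.8&665&211\\\hline
4&5&$D\cap[6,7]\ne\{7\}$&$\ge p_5-T^-_8$&4&123.9&15351&13584\\
&&otherwise&$\ge p_5-T^-_7$&2, 3, 4&31.7, 70.8, 64.3&10152&9908\\
4&8&any&$\ge p_8-T^-_9$&4&10.9&118&83\\\hline
6&9&any&$\ge p_9-T^-_{11}$&6, 7&38.7, 34.2&2667&2257\\\hline
6&10&$D\cap[11,13]\ne\{11,13\}$&$\ge\langle10,\ov{11}\rangle-T^-_{14}$&5, 6, 7&9.3, 16.3, 17.9&672&615\\
&&$D\cap[14,16]\ne\{15,16\}$&$\ge p_{10}-T^-_{11}$, and&5, 6&8.0, 11.2&&\\
&&&$\le\langle10,\ov{11},\ov{13},15\rangle+T^+_{18}$&10, 11, 12&18.3, 20.8, 7.6&1014&921\\
&&otherwise&$\ge\langle10,\ov{11},\ov{13},15,16\rangle-T^-_{17}$&5, 6, 7, 8&8.7, 14.6, 15.6, 8.2&$599+171^*$&717\\\hline
6&11&$D\cap[12,13]\ne\{12\}$&$\ge\langle11,\ov{12},13\rangle-T^-_{15}$&8&39.1&1528&945\\
&&otherwise&$\ge p_{11}-T^-_{12}$&6, 7&9.9, 13.8&288&179\\\hline
6&12&any&$\ge p_{12}-T^-_{13}$&6, 7&3.6, 4.3&31&19\\
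6&13&any&$\ge p_{13}-T^-_{15}$&8, 9&15.0, 16.7&503&479\\\hline
6&14&$\{15,16\}\not\subseteq D$&$\ge\langle14,\ov{15}\rangle-T^-_{18}$&8, 9, 10&6.8, 9.6, 8.8&215&173\\
&&$17\notin D$&$\le\langle14,\ov{15},\ov{16}\rangle+T^+_{19}$&12, 13&8.2, 8.1&132&122\\
&&$18\notin D$&$\ge\langle14,\ov{15},\ov{16},17\rangle-T^-_{21}$&8, 9, 10&5.4, 7.4, 7.0&132&122\\
&&$\{19,20\}\not\subseteq D$&$\le\langle14,\ov{15},\ov{16},17,\ov{18},19\rangle+T^+_{23}$&13, 14&10.5, 11.4&240&122\\
&&otherwise&$\ge\langle14,\ov{15},\ov{16},17,\ov{18},19,20\rangle-T^-_{21}$&7, 8, 9, 10&2.7, 5.0, 6.5, 5.5&104&89\\\hline
6&16&any&$\ge p_{16}-T^-_{17}$&8, 9, 10&1.8, 3.1, 3.1&22&21\\
6&17&any&$\ge p_{17}-T^-_{18}$&10&4.2&17&4\\\hline
6&18&$D\cap[19,21]\ne\{19,20\}$&$\ge\langle18,\ov{19},\ov{20},21\rangle-T^-_{23}$&10, 11, 12&2.1, 3.1, 3.1&23&21\\
&&otherwise&$\ge p_{18}-T^-_{19}$&9, 10&0.8, 1.2&2.0&1.4\\\hline
6&24&any&$\ge p_{24}-T^-_{25}$&13&0.36&0.12&0.04\\\hline
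6&26&$D\cap[27,30]\ne\{27,28,30\}$&$\ge\langle26,\ov{27},\ov{28}\rangle-T^-_{33}$&14, 15, 16&0.27, 0.38, 0.27&0.29&0.24\\
&&otherwise&$\le\langle26,\ov{27},\ov{28},\ov{30}\rangle+T^+_{31}$&19&4.0&16&0.24\\\hline
\end{tabular}}
\end{table}

The starred entry uses three more sample points. In that row $D\cap[10,16]=\{10,11,13,15,16\}$. For a function $g$, put
$$\Lambda(g)\triangleq10^3\big(g(14)-3g(11)-2g(10)\big).$$
The known part of $f$ gives $\Lambda\big(\langle10,\ov{11},\ov{13},15,16\rangle\big)>79.3$. Among the later terms, $\Lambda(p_{17})<0$ and $-2.3<\Lambda(p_{18})<0$. For $i\ge19$ we have $\Lambda(p_i)>0$: this holds at $i=19$, and the ratios $p_i(10)/p_i(14)$ and $p_i(11)/p_i(14)$ decrease with $i$. Also $\Lambda(T^-_{19})<27.9$.

The term $p_{17}$ can enter $f$ only with a minus sign, so
$$\Lambda(f)>79.3-2.3-27.9>49.$$
By the Cauchy--Schwarz inequality, $10^6\big(f(10)^2+f(11)^2+f(14)^2\big)>49^2/14>171$.

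In every case ``Sum'' exceeds ``Need'', which proves the claim.
\end{IEEEproof}

\end{document}
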